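# THE LINEAR PROGRAMMING APPROACH TO OPTIMAL CONTROL PROBLEMS WITH SOBOLEV OR BV DYNAMICS OF BOUNDED DIVERGENCE

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider a deterministic finite-horizon optimal control problem with a compact control set and nonnegative, locally bounded Borel costs. The dynamics is bounded, has bounded divergence, and is of class $W^{1,p}$ ($1<p<\infty$) or $BV$ ($p=1$) in the state, uniformly in the control. The data are continuous in the control, and no convexity is assumed. The value function $J^*$ is defined through regular Lagrangian flows. We show that if $\varepsilon$ times a suitable $L^p$ weight is added to the costs, then (i) the associated linear program is *solvable* and has *no duality gap*, and (ii) its value tends to $J^*$ as $\varepsilon\to0$, for almost every initial state. For a compactly supported initial density in $L^{p'}$, the program over $L^{p'}$ densities is exact without any weight. Examples in the plane show that these exponents are optimal. The theorem of Hernández-Hernández, Hernández-Lerma and Taksar for Lipschitz dynamics is recovered at the endpoint $p=\infty$.

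2020 *Mathematics Subject Classification*: 49J45, 49N15, 34A36.

*Key words and phrases*: optimal control, infinite-dimensional linear programming, regular Lagrangian flow, rank-one theorem.

**1. Introduction.** Replacing trajectories by their occupation measures turns an optimal control problem (OCP) into a linear program $(P)$. Its dual $(P^*)$ asks for the best smooth subsolution of the dynamic programming equation (DPE). Hernández-Hernández, Hernández-Lerma and Taksar [15] proved that, for a deterministic finite-horizon OCP with value function $J^*$,

$$(1.1)\qquad \sup(P^*)=\min(P)=J^*(t,x).$$

They assume that the dynamics $f$ is bounded, continuous and Lipschitz in the state, and that the costs satisfy weighted Lipschitz conditions.

We replace the Lipschitz condition on $f$ by an $L^p$ bound on $D_xf$, uniform in the control, together with a bound on $\operatorname{div}_xf$. For $p=1$ the derivative may be a measure, so $f$ may jump. For $p<\infty$ the costs need no continuity in the state. The precise hypotheses are (H1)–(H3) below. Each control then generates a flow defined almost everywhere, and $J^*$ is the essential infimum of the corresponding costs. We take the initial time to be $0$ and prove the following.

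(i) There are weights $G,H\in L^p_{\rm loc}$ such that the programs $(P_\varepsilon)$ and $(P^*_\varepsilon)$, obtained by adding $\varepsilon G$ and $\varepsilon H$ to the running and terminal costs, satisfy

$$(1.2)\qquad \sup(P_\varepsilon^*)=\min(P_\varepsilon)\downarrow J^*(0,x)\quad\text{as }\varepsilon\downarrow0,\ \text{ for a.e. }x.$$

For $p=\infty$ and continuous data, this holds with $G=H=0$ and for every $x$, which gives (1.1).

(ii) Let the initial state have a compactly supported density $\rho\in L^{p'}$, where $1/p+1/p'=1$. The program $(P_\rho)$ over measures with $L^{p'}$ densities, which involves no weight, satisfies

$$(1.3)\qquad \inf(P_\rho)=\int J^*(0,x)\rho(x)\,dx.$$

(iii) For every $p<\infty$, already in the plane, (1.3) can fail if $p'$ is replaced by a smaller exponent, and (1.2) can fail for all weights in $L^r_{\rm loc}$ with a given $r>p$. In particular, (1.1) itself does not extend to any $p<\infty$.

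The weights in (i) depend on the data and are not given by a closed formula. For $p<\infty$ we claim solvability only for $(P_\varepsilon)$ with $\varepsilon>0$.

*Related literature.* The convex duality approach was developed by Lewis and Vinter [17], Fleming and Vermes [11], and Vinter [20]. For continuous data it identifies the value of $(P)$ with that of the *relaxed* OCP. To reach $J^*$ one then assumes convexity, as in [16], or invokes a relaxation theorem. Such theorems are known for Lipschitz dynamics and under Kamke or one-sided Lipschitz conditions [18, 9]; the last two are not comparable with our hypotheses. Continuity alone is not enough [19]. Extensions to infinite horizons [13], semicontinuous costs [14] and unbalanced transport [21] keep the dynamics locally Lipschitz. Measurable drifts have been treated in the presence of nondegenerate noise [10]. We know of no earlier exactness theorem for deterministic nonconvex problems with Sobolev or $BV$ dynamics.

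Our flows are those of DiPerna and Lions [8] and Ambrosio [2]. When there is only one control value, (1.3) follows from their uniqueness theorems. With controls these theorems do not apply, because a feasible measure is transported by an averaged feedback field that is merely bounded and measurable. Nor does it help to decompose the measure into trajectories: each has its own control, and may lie in the null set that the flow of this control ignores. The range of exponents is also different. Without control, nonnegative solutions of the continuity equation follow the flow for some exponents below $p'$ when $p>1$, and for all exponents when $p$ exceeds the dimension [6, 7]. By (iii), no such gain is possible with controls.

As in [11, 15], the proof rests on a smooth approximation of the value function, which is now only measurable. We use the commutators of [8] and the anisotropic kernels of Bouchut [5] and Ambrosio [2]. The new point is that one regularization must serve all controls at once. Alberti's rank-one theorem [1], which is applied to a single field in [2], makes this possible when applied to the fields jointly. The weights are obtained as in Fuglede's lemma [12]. The counterexample uses cones over a Cantor set, a geometry familiar from the Lavrentiev phenomenon [4].

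*Organization of the paper.* Section 2 contains the hypotheses and the definition of $J^*$, and Section 3 sets up the linear programs. Solvability and the equality in (1.2) are proved in Section 4. Section 5 derives the limit in (1.2), and (1.3), from an approximation theorem whose proof occupies Section 6. Section 7 proves (iii).

## 2. The optimal control problem

**Remark 2.1.** *Notation.* The horizon is $T\in(0,\infty)$ and the control set $U$ is a compact metric space. We write $B_R$ for the closed ball of radius $R$ about $0$ in $\mathbb R^n$, and
$$\Sigma:=[0,T]\times\mathbb R^n,\qquad S:=\Sigma\times U,\qquad Q_R:=[0,T]\times B_R.$$
A function is in $L^p_{\rm loc}(\Sigma)$ if it is in $L^p(Q_R)$ for all $R$. The space $C^1_b(\Sigma)$ consists of the $C^1$ functions that are bounded together with their first derivatives. The symbols $D$, $\nabla$, $\operatorname{div}$ and $*$ refer to the state variable. We put $a^\pm:=\max(\pm a,0)$, and $C$ denotes constants that may change from line to line.

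Fix $p\in[1,\infty]$. The data $f:S\to\mathbb R^n$, $l_0:S\to[0,\infty)$ and $L_0:\mathbb R^n\to[0,\infty)$ are Borel functions subject to the following hypotheses.

(H1) $f$ is continuous in $u$ and $|f|\le K$. There is $c\in L^1(0,T)$ such that, for a.e. $s$ and all $u$, the distribution $\operatorname{div}f(s,\cdot,u)$ is a function bounded in absolute value by $c(s)$.

(H2) $l_0$ and $L_0$ are bounded on bounded sets, and $l_0$ is continuous in $u$.

(H3) There is a Borel family of Radon measures $\lambda_s$ on $\mathbb R^n$, with $\int_0^T\lambda_s(B_R)\,ds<\infty$ for all $R$, such that
$$|Df(s,\cdot,u)|\le\lambda_s\quad\text{for a.e. }s\text{ and all }u.$$
If $p>1$, then $\lambda_s=g(s,x)\,dx$ with $g\in L^p_{\rm loc}(\Sigma)$. If $p=\infty$, then in addition $f$, $l_0$ and $L_0$ are continuous.

The hypotheses of [15] imply these with $p=\infty$. An example with $p=1$ is $f=f_0(x)+\sum_{i=1}^m u_if_i(x)$, $u\in\{-1,1\}^m$, where the $f_i$ are arbitrary bounded divergence-free $BV_{\rm loc}$ fields.

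*The optimal control problem.* A control is a Borel map $\mathbf u:[0,T]\to U$. Consider

$$(2.1)\qquad \dot x(s)=b(s,x(s)),\quad x(t)=x,\qquad\text{where } b(s,y):=f(s,y,\mathbf u(s)).$$

The field $b$ is bounded, lies in $L^1(0,T;BV_{\rm loc})$, and has divergence in $L^1(0,T;L^\infty)$. For such fields Ambrosio's theorem ([2, Section 6]; see also [3]) states the following. For each $t$ there is a Borel map $X(s,t,x)$, $t\le s\le T$, such that $X(\cdot,t,x)$ solves (2.1) for a.e. $x$, and

$$(2.2)\qquad |\{x:X(s,t,x)\in E\}|\le C|E|\quad\text{for all }s\text{ and all Borel sets }E.$$

This *regular Lagrangian flow* is unique up to a null set of $x$. It is the limit, uniformly in $s$ and locally in measure in $x$, of the classical flows $X_j$ of the spatial mollifications $b_j$ of $b$.

We need two consequences. First, by uniqueness, flows over adjacent time intervals compose almost everywhere. Second, for integrable Borel $h$,

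$$(2.3)\qquad \int h(X(s,t,x))\,\mathcal J(s,t,x)\,dx=\int h(y)\,dy,\qquad \mathcal J(s,t,x):=\exp\int_t^s\operatorname{div}b(r,X(r,t,x))\,dr.$$

Indeed, the $X_j$ satisfy (2.3), and they satisfy (2.2) with a common constant. Hence $\operatorname{div}b_j(r,X_j)\to\operatorname{div}b(r,X)$ in $L^1_{\rm loc}$. We may therefore pass to the limit for $h\in C_c$, which suffices.

The cost of $\mathbf u$ is defined, for each $t$ and a.e. $x$, by
$$J(t,x;\mathbf u):=\int_t^Tl_0(s,X(s,t,x),\mathbf u(s))\,ds+L_0(X(T,t,x)).$$
The *value function* is

$$(2.4)\qquad J^*(t,\cdot):=\operatorname*{ess\,inf}_{\mathbf u}J(t,\cdot\,;\mathbf u).$$

This is the greatest measurable function, up to null sets, that lies a.e. below each $J(t,\cdot\,;\mathbf u)$. It equals the pointwise infimum over some countable family of controls. We define $V$ in the same way, using only piecewise constant controls with finitely many switches. Thus $J^*\le V$.

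If $p=\infty$, the flows are classical, and the functions $J(\cdot,\cdot\,;\mathbf u)$ are locally equicontinuous by Gronwall's inequality. In that case $J^*$ and $V$ are the usual pointwise infima and are continuous on $\Sigma$.

*The dynamic programming equation.* For $\varphi\in C^1(\Sigma)$ put
$$A\varphi:=\partial_s\varphi+f\cdot\nabla\varphi,\qquad d[\varphi](s,x):=\max_{u\in U}\,(A\varphi+l_0)^-(s,x,u).$$
So $\varphi$ is a smooth subsolution of the DPE when $d[\varphi]=0$ and $\varphi(T,\cdot)\le L_0$.

DEFINITION 2.2. A locally bounded Borel function $\varphi$ on $\Sigma$ is a *weak subsolution* if $\varphi(T,\cdot)\le L_0$ a.e. and

$$(2.5)\qquad \int[\varphi(s',y)-\varphi(s,y)]\,\xi(y)\,dy+\int_s^{s'}\!\!\int\big[l_0\,\xi-\varphi\operatorname{div}(\xi f)\big](r,y,u)\,dy\,dr\ge0$$

for all $u\in U$, all $0\le s\le s'\le T$ and all nonnegative $\xi\in C_c^\infty(\mathbb R^n)$.

**3. The linear programming formulation.** In [15] a bounding function controls the growth of the data. Here we use bounding functions to control their singularities.

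DEFINITION 3.1. A *bounding pair* consists of lower semicontinuous functions $G:\Sigma\to[0,\infty]$ and $H:\mathbb R^n\to[0,\infty]$ in $L^p_{\rm loc}$ with the following property. For every $k$, the restrictions of $f$ and $l_0$ to $\{G\le k\}\times U$, and of $L_0$ to $\{H\le k\}$, are continuous.

If the data are continuous, then $(0,0)$ is a bounding pair.

LEMMA 3.2. *Let $p<\infty$, and let $G_0\in L^p(\Sigma)$ and $H_0\in L^p(\mathbb R^n)$ be Borel functions with values in $[0,\infty]$. There is a bounding pair with $G\ge G_0$ and $H\ge H_0$ everywhere.*

*Proof.* Regard $(f,l_0)$ as a Borel map from $\Sigma$ to the separable space $C(U;\mathbb R^{n+1})$. Lusin's theorem gives decreasing open sets $O_k$, $k\ge1$, with $|O_k|\le2^{-kp}$, such that its restriction to each $\Sigma\setminus O_k$ is continuous. The Vitali–Carathéodory theorem gives a lower semicontinuous $G_1\ge G_0$ in $L^p$. Take $G:=G_1+\sum_k1_{O_k}$, and note that $\{G\le k\}$ does not meet $O_{k+1}$. The construction of $H$ is the same. ∎

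*Linear programs.* Let $\nu^0$ be a finite measure on $\mathbb R^n$. We consider pairs of finite nonnegative measures, $\mu$ on $S$ and $\nu$ on $\mathbb R^n$, such that

$$(3.1)\qquad \int\varphi(T,\cdot)\,d\nu-\int A\varphi\,d\mu=\int\varphi(0,\cdot)\,d\nu^0\qquad\forall\varphi\in C_b^1(\Sigma).$$

Given a bounding pair, put
$$\mathcal C(\mu,\nu):=\int l_0\,d\mu+\int L_0\,d\nu,\qquad \mathcal G(\mu,\nu):=\int G\,d\mu+\int H\,d\nu.$$
For $x\in\mathbb R^n$ and $\varepsilon>0$ we consider three programs.

$(P)$ Minimize $\mathcal C$ subject to (3.1) with $\nu^0=\delta_x$, and $\mathcal G<\infty$.

$(P_\varepsilon)$ Minimize $\mathcal C+\varepsilon\mathcal G$ under the same constraints.

$(P^*_\varepsilon)$ Maximize $\varphi(0,x)$ over $\varphi\in C^1_b(\Sigma)$ subject to
$$A\varphi+l_0+\varepsilon G\ge0\ \text{ on }S,\qquad \varphi(T,\cdot)\le L_0+\varepsilon H\ \text{ on }\mathbb R^n.$$

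When $G=H=0$, we have $(P_\varepsilon)=(P)$ and we write $(P^*)$ for the dual.

*Consistency.* The function $\varphi=0$ is feasible for $(P_\varepsilon^*)$. For a control $\mathbf u$ and a.e. $x$, the occupation measures

$$(3.2)\qquad \mu_x^{\mathbf u}:=\int_0^T\delta_{(s,X(s,0,x),\mathbf u(s))}\,ds,\qquad \nu_x^{\mathbf u}:=\delta_{X(T,0,x)}$$

satisfy (3.1) with $\nu^0=\delta_x$ and have cost $J(0,x;\mathbf u)$. By (2.2), the function $x\mapsto\mathcal G(\mu_x^{\mathbf u},\nu_x^{\mathbf u})$ is locally integrable, hence finite a.e. Apply this to a countable family of controls that realizes (2.4). Together with weak duality, which is immediate from (3.1), we obtain for every bounding pair

$$(3.3)\qquad \sup(P^*_\varepsilon)\le\inf(P_\varepsilon),\qquad \lim_{\varepsilon\downarrow0}\,\inf(P_\varepsilon)=\inf(P)\le J^*(0,x).$$

Only the last inequality has an exceptional null set of $x$, and this set is empty if $p=\infty$ and $G=H=0$.

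The next lemma shows that dual constraints need only be checked on a compact set.

LEMMA 3.3. *Let $r>0$ and $R\ge r+KT+1$, and let $l$ on $S$ and $L$ on $\mathbb R^n$ take values in $[0,\infty]$. Suppose that $\psi\in C^1(\Sigma)$ satisfies $A\psi+l\ge0$ on $Q_R\times U$ and $\psi(T,\cdot)\le L$ on $B_R$. Then some $\Phi\in C^1_b(\Sigma)$ equals $\psi$ on $Q_r$ and satisfies both inequalities everywhere.*

*Proof.* Let $\theta$ be smooth and nonincreasing, with $\theta=1$ on $(-\infty,0]$ and $\theta=0$ on $[1,\infty)$. The function $\zeta(s,y):=\theta(|y|-Ks-r)$ is smooth, equals $1$ on $Q_r$ and vanishes outside $Q_R$. Since $|f|\le K$, we have $A\zeta\ge0$. Put $a:=\max_{Q_R}|\psi|$ and $\Phi:=\zeta(\psi+a)-a$. Then $A\Phi\ge\zeta A\psi\ge-l$ and $\Phi(T,\cdot)\le(\zeta\psi)(T,\cdot)\le L$. ∎

**4. Absence of duality gap.** Although the data may be discontinuous, the penalty supplies the semicontinuity needed for a standard minimax argument.

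THEOREM 4.1. *Assume (H1)–(H3). For every bounding pair, every $\varepsilon>0$ and every $x$,*
$$\sup(P_\varepsilon^*)=\inf(P_\varepsilon).$$
*Whenever this value is finite, in particular for a.e. $x$, the program $(P_\varepsilon)$ has an optimal solution with compact support.*

*Proof.* Put $l:=l_0+\varepsilon G$, $L:=L_0+\varepsilon H$ and $R:=|x|+KT+2$. Let $\mathcal K$ be the set of pairs $\xi=(\mu,\nu)$ of nonnegative measures on $Q_R\times U$ and $B_R$, with masses $T$ and $1$. It is convex and weak* compact. For $\psi\in C_b^1(\Sigma)$ let
$$\mathcal L(\xi,\psi):=\psi(0,x)+\int(l+A\psi)\,d\mu+\int(L-\psi(T,\cdot))\,d\nu .$$

The function $l+A\psi$ is bounded below and lower semicontinuous. Indeed, if it is bounded along a convergent sequence, then the sequence and its limit lie in some set $\{G\le k\}\times U$, on which $l_0+A\psi$ is continuous. The same holds for $L-\psi(T,\cdot)$. Hence $\mathcal L(\cdot,\psi)$ is lower semicontinuous. It is finite exactly on the nonempty convex set $\mathcal K_0:=\mathcal K\cap\{\mathcal G<\infty\}$.

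Now $\sup_\psi\mathcal L(\xi,\psi)$ equals $\mathcal C+\varepsilon\mathcal G$ if $\xi$ is feasible, and $+\infty$ otherwise. Its minimum $v$ over $\mathcal K$ is attained, and $v\ge\inf(P_\varepsilon)$. By weak duality, it remains to prove that $\sup(P_\varepsilon^*)\ge v$.

Let $v'<v$. By compactness there are $\psi_1,\dots,\psi_N$ with $\max_i\mathcal L(\xi,\psi_i)>v'$ for all $\xi\in\mathcal K$. Thus the convex set $\{(\mathcal L(\xi,\psi_i))_i:\xi\in\mathcal K_0\}$ does not meet $(-\infty,v']^N$. Separating the two sets gives a convex combination $\psi$ of the $\psi_i$ with $\mathcal L(\cdot,\psi)\ge v'$ on $\mathcal K$. Taking point masses for $\mu$ and $\nu$, we find
$$\psi(0,x)+Ta+a'\ge v',\qquad a:=\min_{Q_R\times U}(l+A\psi),\quad a':=\min_{B_R}(L-\psi(T,\cdot)).$$
Lemma 3.3 applies to $\psi+a(T-s)+a'$ and yields a feasible solution of $(P^*_\varepsilon)$ with value at least $v'$. ∎

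**5. Equivalence of the linear programs and the OCP.** Our main result is the following.

THEOREM 5.1. *Assume (H1)–(H3).*

(a) *If $p<\infty$, there is a bounding pair, independent of $x$, such that for a.e. $x$*
$$\lim_{\varepsilon\downarrow0}\big[\sup(P^*_\varepsilon)\big]=\lim_{\varepsilon\downarrow0}\big[\min(P_\varepsilon)\big]=\inf(P)=J^*(0,x)=V(0,x).$$
*Every larger bounding pair has the same property.*

(b) *If $p=\infty$ and $G=H=0$, then $\sup(P^*)=\min(P)=J^*(0,x)=V(0,x)$ for every $x$.*

For a distributed initial state no bounding pair is needed. Let $\rho\in L^{p'}(\mathbb R^n)$ be nonnegative with compact support, let $\delta>0$, and consider two further programs.

$(P_\rho)$ Minimize $\mathcal C$ subject to (3.1) with $\nu^0=\rho\,dx$, over pairs such that $\nu$ and the marginal of $\mu$ on $\Sigma$ have densities in $L^{p'}$.

$(P^*_{\rho,\delta})$ Maximize $\int\varphi(0,\cdot)\rho\,dx$ over $\varphi\in C_b^1(\Sigma)$ subject to
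$$\|d[\varphi]\|_{L^p(\Sigma)}\le\delta,\qquad \|(\varphi(T,\cdot)-L_0)^+\|_{L^p(\mathbb R^n)}\le\delta.$$

THEOREM 5.2. *Assume (H1)–(H3), with $1\le p\le\infty$. For every such $\rho$,*
$$\lim_{\delta\downarrow0}\big[\sup(P^*_{\rho,\delta})\big]=\inf(P_\rho)=\int J^*(0,x)\rho(x)\,dx.$$

Thus no feedback or relaxed strategy whose state distributions have $L^{p'}$ densities in this sense can improve on piecewise constant open-loop controls.

Both theorems follow from the next one, which we prove in Section 6.

THEOREM 5.3. *Assume (H1)–(H3). For all $R,\delta>0$ there is $\psi\in C^\infty(\Sigma)$ such that*

$$(5.1)\qquad \|\psi-V\|_{L^p(Q_R)}+\|(V(0,\cdot)-\psi(0,\cdot))^+\|_{L^p(B_R)}+\|(\psi(T,\cdot)-L_0)^+\|_{L^p(B_R)}\le\delta,$$

$$(5.2)\qquad \|d[\psi]\|_{L^p(Q_R)}\le\delta.$$

*Proof of Theorem 5.1.* Let $\psi_k$ be given by Theorem 5.3 with $R=k$ and $\delta=4^{-k}$.

(a) The Borel functions
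$$G_0:=\sum_k2^k\,d[\psi_k]\,1_{Q_k},\qquad H_0:=\sum_k2^k(\psi_k(T,\cdot)-L_0)^+1_{B_k}$$
are in $L^p$. Let $(G,H)$ be any bounding pair above them; one exists by Lemma 3.2.

Fix $x$ and $\varepsilon$. If $2^{-k}\le\varepsilon$, then $\psi_k$ satisfies the constraints of $(P^*_\varepsilon)$ at every point of $Q_k\times U$ and of $B_k$. So Lemma 3.3 gives $\sup(P_\varepsilon^*)\ge\psi_k(0,x)$ for all large $k$. The errors in (5.1) are summable, and therefore $\liminf_k\psi_k(0,x)\ge V(0,x)$ for a.e. $x$. Hence, for a.e. $x$ and all $\varepsilon>0$,
$$\sup(P^*_\varepsilon)\ge V(0,x)\ge J^*(0,x).$$
Now use (3.3) and Theorem 4.1.

(b) All functions in (5.1)–(5.2) are continuous, so these bounds hold pointwise. Thus $\psi_k-4^{-k}(T+1-s)$ satisfies the constraints of $(P^*)$ on $Q_k\times U$ and $B_k$. We conclude as in (a), now for every $x$. ∎

*Proof of Theorem 5.2.* Choose $r>0$ with $\operatorname{supp}\rho\subset B_r$, and take $\psi$ from Theorem 5.3 with $R=r+KT+1$. Apply Lemma 3.3 with
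$$l=l_0+d[\psi]1_{Q_R},\qquad L=L_0+(\psi(T,\cdot)-L_0)^+1_{B_R}.$$
The resulting $\Phi$ is feasible for $(P^*_{\rho,\delta})$. Since $V\ge J^*$,
$$\sup(P^*_{\rho,\delta})\ge\int J^*(0,\cdot)\rho\,dx-\delta\|\rho\|_{p'} .$$
If $(\mu,\nu)$ is feasible for $(P_\rho)$, with densities $m$ and $m_T$, then (3.1) and Hölder's inequality give
$$\sup(P^*_{\rho,\delta})\le\mathcal C(\mu,\nu)+\delta(\|m\|_{p'}+\|m_T\|_{p'}).$$

It remains to show that $\inf(P_\rho)\le\int J^*(0,\cdot)\rho\,dx$. Write $J^*(0,\cdot)=\inf_jJ(0,\cdot\,;\mathbf u_j)$. For fixed $N$, let $j(x)$ be the first index that minimizes $J(0,x;\mathbf u_j)$ over $j\le N$. Integrate the pairs (3.2), with $\mathbf u=\mathbf u_{j(x)}$, against $\rho(x)\,dx$. Only $N$ flows are involved, so (2.2) shows that the resulting pair has $L^{p'}$ densities. It is feasible, and its cost is $\int\min_{j\le N}J(0,\cdot\,;\mathbf u_j)\rho\,dx$. Let $N\to\infty$. ∎

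**Remark 5.4.** Theorem 5.1(b) and its proof contain Theorems 4.1 and 5.1 of [15]. The programs there are posed on larger spaces, but our compactly supported optimal pair and our bounded subsolutions are feasible for them, so weak duality gives (1.1). For an initial time $t>0$, one obtains the optimal pair by working on $[t,T]$. The subsolutions constructed above serve for all $t$, since they converge locally uniformly on $\Sigma$.

**6. Approximation of the value function.** To prove Theorem 5.3, we first show that $V$ is a weak subsolution. We then regularize it with a fixed kernel, which is enough when $p>1$. For $p=1$ we glue together regularizations made with different kernels.

LEMMA 6.1. *The functions $V(s,\cdot)$ have representatives for which $V$ is a weak subsolution.*

*Proof.* By (H1) and (H2), $V$ is locally bounded, and $V(T,\cdot)=L_0$ a.e. Fix $u\in U$ and let $X$ be the flow of the constant control $u$. For $s\le s'$, use $u$ until time $s'$, and then each member of a countable family that realizes $V(s',\cdot)$. In view of (2.2), this gives
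$$V(s,y)\le\int_s^{s'}l_0(r,X(r,s,y),u)\,dr+V(s',X(s',s,y))\quad\text{for a.e. }y.$$
Write $X_s:=X(s,0,\cdot)$ and $\mathcal J_s:=\mathcal J(s,0,\cdot)$, and put
$$I_s:=\int_0^sl_0(r,X_r,u)\,dr,\qquad W_s:=V(s,X_s)+I_s .$$
Then $W_s\le W_{s'}$ a.e. whenever $s\le s'$. Consequently $s\mapsto W_s$ is continuous in $L^1_{\rm loc}$ outside a countable set.

Let $0\le\xi\in C_c^\infty$ and $a_s:=\xi(X_s)\mathcal J_s$. By (2.3),
$$\int V(s,\cdot)\,\xi\,dy=\int(W_s-I_s)\,a_s\,dx,$$
so the left side is Borel in $s$. The spatial mollifications of $V$ are therefore Borel on $\Sigma$. Their upper limit along a sequence of radii tending to $0$ is a Borel function that represents $V(s,\cdot)$ for every $s$. We use this representative.

For a.e. $x$, the function $r\mapsto a_r(x)$ is nonnegative and absolutely continuous, and
$$\partial_ra_r=\operatorname{div}(\xi f)(r,X_r,u)\,\mathcal J_r .$$
This derivative is bounded by $C(1+c(r))$ and vanishes for $x$ outside a bounded set. For a partition $(s_i)$ of $[s,s']$, the monotonicity of $W$ gives
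$$\int(W_{s'}a_{s'}-W_sa_s)\,dx\ge\sum_i\int_{s_i}^{s_{i+1}}\!\!\int W_{s_i}\,\partial_ra_r\,dx\,dr.$$
As the mesh tends to $0$, the right side tends to $\int_s^{s'}\!\int W_r\,\partial_ra_r\,dx\,dr$ by dominated convergence. Subtract the integral in $x$ of the identity
$$I_{s'}a_{s'}-I_sa_s=\int_s^{s'}\big[l_0(r,X_r,u)a_r+I_r\,\partial_ra_r\big]\,dr,$$
and change variables by (2.3). The result is (2.5). ∎

Fix a dense sequence $(u_k)$ in $U$, and write $f_k:=f(\cdot,\cdot,u_k)$ and $l_k:=l_0(\cdot,\cdot,u_k)$ for $k\ge1$. Decompose
$$\lambda:=\lambda_s(dx)\,ds=g\,dx\,ds+\sigma,$$
with $\sigma$ singular. Thus $\sigma=0$ if $p>1$. By (H3) there are Borel matrix fields $M_k$ on $\Sigma$, with $|M_k|\le1$, such that $Df_k(s,\cdot)=M_k(s,\cdot)\lambda_s$ for a.e. $s$. Since $\operatorname{div}f_k$ is a function, $|\operatorname{div}f_k|\le ng$ a.e., and $\operatorname{tr}M_k=0$ holds $\sigma$-a.e.

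The next lemma says that the singular parts of all the $Df_k$ have a common direction.

LEMMA 6.2. *There is a Borel field $e$ of unit vectors on $\Sigma$ such that, $\sigma$-a.e.,*

$$(6.1)\qquad \sup_k|M_kz\cdot y|\le|e\cdot z|\,|y-(e\cdot y)e|\qquad\forall y,z\in\mathbb R^n.$$

*Proof.* Alberti's theorem [1] states that if $F\in BV_{\rm loc}(\mathbb R^n;\mathbb R^m)$, then the density of the singular part of $DF$ with respect to its total variation has rank one, almost everywhere for that variation.

The measure $\sigma$ is the restriction of $\lambda$ to a Lebesgue null Borel set, and almost all time sections of that set are null in $\mathbb R^n$. Apply Alberti's theorem to $F=(f_1,\dots,f_N)(s,\cdot)$, for a.e. $s$ and every $N$. It follows that, $\sigma$-a.e., all rows of all the $M_k$ lie on one line through the origin.

Let $e$ be the first nonzero row, normalized, or a fixed unit vector if all rows vanish. Then, $\sigma$-a.e., $M_kz=(e\cdot z)v_k$, where $|v_k|\le1$ and $v_k\cdot e=\operatorname{tr}M_k=0$. This gives (6.1). ∎

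A *kernel* is a smooth function $\eta\ge0$ on $\mathbb R^n$, supported in $B_1$, with integral $1$. Put $\eta_\varepsilon:=\varepsilon^{-n}\eta(\cdot/\varepsilon)$ for $0<\varepsilon\le1$. For a unit vector $e$, let
$$\Lambda(\eta,e):=\int|e\cdot z|\,|\nabla\eta(z)-(e\cdot\nabla\eta(z))e|\,dz.$$
Suppressing the time variable, define the commutators

$$(6.2)\qquad r_{\varepsilon,k}(x):=\int[V(x-\varepsilon z)-V(x)]\Big[\frac{f_k(x-\varepsilon z)-f_k(x)}{\varepsilon}\cdot\nabla\eta(z)-\eta(z)\operatorname{div}f_k(x-\varepsilon z)\Big]dz,$$

and put $r_\varepsilon:=\sup_k|r_{\varepsilon,k}|$. From now on $R$ is fixed and $\bar V:=\sup_{Q_{R+1}}|V|$.

LEMMA 6.3. *If $p>1$, then $r_\varepsilon\to0$ in $L^p(Q_R)$ as $\varepsilon\to0$. If $p=1$, then for every continuous $\chi\ge0$,*

$$(6.3)\qquad \limsup_{\varepsilon\to0}\int_{Q_R}\chi\,r_\varepsilon\,dx\,ds\le2\bar V\int_{Q_R}\chi\,\Lambda(\eta,e)\,d\sigma.$$

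*Proof.* For $F\in BV_{\rm loc}$, $h\in\mathbb R^n$ and a bounded Borel function $\chi$ with bounded support,
$$\int\chi(x)[F(x-h)-F(x)]\,dx=-\int_0^1\!\!\int\chi(x+\theta h)\,DF(dx)h\,d\theta .$$
Indeed, both sides define measures, and these agree on smooth $\chi$.

Fix $y\in\mathbb R^n$ and $N$. Split $\mathbb R^n$ into Borel sets according to the index and the sign that realize $\max_{k\le N}|[f_k(x-h)-f_k(x)]\cdot y|$. Apply the identity on each set, add the results, and let $N\to\infty$. For a.e. $s$ and all Borel $\chi\ge0$ we obtain

$$(6.4)\qquad \int\chi(x)\sup_k\big|[f_k(x-h)-f_k(x)]\cdot y\big|\,dx\le\int_0^1\!\!\int\chi(x+\theta h)\sup_k|M_k(x)h\cdot y|\,\lambda_s(dx)\,d\theta.$$

Now let $\chi\ge0$ be a Borel function on $\Sigma$ that vanishes outside $Q_R$. Use (6.4) with $h=\varepsilon z$, $y=\nabla\eta(z)$ and the test function $\chi(s,x)|V(s,x-\varepsilon z)-V(s,x)|$, and integrate in $s$ and $z$.

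We bound the contribution of $g\,dx\,ds$ by Hölder's inequality. The divergence term in (6.2) is bounded in the same way, since $|\operatorname{div}f_k|\le ng$. For the contribution of $\sigma$ we use (6.1). This gives

$$(6.5)\qquad \int\chi\,r_\varepsilon\le C\|\chi\|_{p'}\,\omega(\varepsilon)+2\bar V\int\!\!\int_0^1\!\!\int\chi(s,x+\theta\varepsilon z)\,|e\cdot z|\,|\nabla\eta(z)-(e\cdot\nabla\eta(z))e|\,d\sigma\,d\theta\,dz,$$

where $e=e(s,x)$ and
$$\omega(\varepsilon):=\sup_{|h|,|h'|\le\varepsilon}\big\|g\,[V(\cdot,\cdot+h)-V(\cdot,\cdot+h')]\big\|_{L^p(Q_{R+1})}.$$

We have $\omega(\varepsilon)\to0$. For $p<\infty$, split $g$ into a bounded part and a part that is small in $L^p$, and use the local boundedness of $V$ and the continuity of translations. For $p=\infty$, use the continuity of $V$.

If $p>1$, the last term of (6.5) is absent, and we take the supremum over $\|\chi\|_{p'}\le1$. If $p=1$, we apply (6.5) to the bounded upper semicontinuous function $\chi1_{Q_R}$. The reverse Fatou lemma then gives (6.3). ∎

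LEMMA 6.4. *For each kernel $\eta$ there are $\psi_j\in C^\infty(\Sigma)$ along which the left side of (5.1) tends to $0$, and which have the following further property. If $p>1$, then $d[\psi_j]\to0$ in $L^p(Q_R)$. If $p=1$, then for every continuous $\chi\ge0$,*

$$(6.6)\qquad \limsup_j\int_{Q_R}\chi\,d[\psi_j]\,dx\,ds\le2\bar V\int_{Q_R}\chi\,\Lambda(\eta,e)\,d\sigma.$$

*Proof.* Let $w:=V*\eta_\varepsilon$. By Lemma 6.1 we may take $\varphi=V$ and $\xi=\eta_\varepsilon(x-\cdot)$ in (2.5). The second bracket in (6.2) has zero integral in $z$, by integration by parts. Hence, for all $x$, $k$ and $s\le s'$,

$$(6.7)\qquad w(s',x)-w(s,x)+\int_s^{s'}\big[f_k\cdot\nabla w+l_k*\eta_\varepsilon+r_{\varepsilon,k}\big](\tau,x)\,d\tau\ge0.$$

On $Q_R$ the integrand is bounded in absolute value by $C_\varepsilon(1+c(\tau))$. It is also at most $f_k\cdot\nabla w+l_k+\beta_\varepsilon$, where
$$\beta_\varepsilon:=r_\varepsilon+\max_u|l_0*\eta_\varepsilon-l_0|.$$
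The last term tends to $0$ in $L^p(Q_R)$, because $l_0$ is a locally bounded measurable map into the separable space $C(U)$, and is continuous if $p=\infty$. So Lemma 6.3 also holds for $\beta_\varepsilon$.

To regularize in time, fix a probability density $\vartheta\in C_c^\infty(0,T)$. For $0<h<1/2$ put
$$\mathcal T_hF(s,x):=\int_0^T\vartheta(\tau)\,F((1-h)s+h\tau,x)\,d\tau .$$
These operators have norm at most $2$ on $L^p(Q_R)$. As $h\to0$, we have $\mathcal T_hF\to F$ uniformly if $F$ is continuous. By density, $\mathcal T_hF\to F$ in $L^p$ for every $F\in L^p$ if $p<\infty$. The same statements hold for $C(U)$-valued $F$.

The function $\psi:=\mathcal T_hw$ is smooth on $\Sigma$. By (6.7),
$$\partial_s\psi\ge-(1-h)\,\mathcal T_h(f_k\cdot\nabla w+l_k+\beta_\varepsilon)\quad\text{for all }k.$$
Since the $u_k$ are dense,
$$d[\psi]\le\mathcal T_h\beta_\varepsilon+\max_u\big|f\cdot\mathcal T_h\nabla w+l_0-(1-h)\mathcal T_h(f\cdot\nabla w+l_0)\big|.$$
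For fixed $\varepsilon$, the last term tends to $0$ and $\psi\to w$ in $L^p(Q_R)$ as $h\to0$. Moreover, (6.7) and the bound $C_\varepsilon(1+c)$ give, uniformly on $B_R$ as $h\to0$,
$$\psi(0,\cdot)\ge V(0,\cdot)*\eta_\varepsilon-o(1),\qquad \psi(T,\cdot)\le L_0*\eta_\varepsilon+o(1).$$

Take $\varepsilon_j\to0$, and then $h_j$ so small that all these errors are below $1/j$. If $p=1$, require also $\|\mathcal T_{h_j}\beta_{\varepsilon_j}-\beta_{\varepsilon_j}\|_{L^1(Q_R)}\le1/j$. The corresponding functions $\psi_j$ have the stated properties. ∎

*Proof of Theorem 5.3.* For $p>1$ the theorem is contained in Lemma 6.4. Let $p=1$ and $\alpha>0$.

If a kernel is compressed by a factor $\tau\in(0,1)$ in the direction of a unit vector $e_0$ and renormalized, then $\Lambda(\cdot,e_0)$ is multiplied by $\tau$. Also, $\Lambda(\eta,\cdot)$ is continuous on the unit sphere. By compactness there are kernels $\eta^1,\dots,\eta^N$ with $\min_i\Lambda(\eta^i,e_0)<\alpha$ for every unit vector $e_0$.

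Partition $Q_R$ into Borel sets $E_i$ on which $\Lambda(\eta^i,e(s,x))<\alpha$. Choose compact sets $F_i\subset E_i$ with
$$\sigma\Big(Q_R\setminus\bigcup_iF_i\Big)\cdot\max_{i,e_0}\Lambda(\eta^i,e_0)\le\alpha .$$
Let $(\chi_i)$ be a smooth partition of unity on $\Sigma$ with $\chi_i=1$ on $F_i$. Then

$$(6.8)\qquad \sum_i\int_{Q_R}\chi_i\,\Lambda(\eta^i,e)\,d\sigma\le\alpha(\sigma(Q_R)+1).$$

Let $(\psi^i_j)_j$ be the sequence that Lemma 6.4 provides for $\eta^i$, and put $\psi_j:=\sum_i\chi_i\psi^i_j$. By convexity, the left side of (5.1) tends to $0$ along $\psi_j$. Since $\sum_iA\chi_i=0$,
$$A\psi_j+l_0=\sum_i\chi_i\,(A\psi^i_j+l_0)+\sum_i(\psi^i_j-V)\,A\chi_i .$$
Hence, on $Q_R$,
$$d[\psi_j]\le\sum_i\chi_i\,d[\psi^i_j]+C\sum_i|\psi^i_j-V|,$$
with $C$ independent of $j$. By (6.6) and (6.8),
$$\limsup_j\|d[\psi_j]\|_{L^1(Q_R)}\le2\bar V\alpha(\sigma(Q_R)+1).$$
Choose $\alpha$ small and then $j$ large. ∎

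**7. Sharpness of the exponents.** We construct a system with a wall that no flow of a piecewise constant control crosses, but which feasible measures cross through a Cantor set.

THEOREM 7.1. *Let $1\le p<\infty$ and $1\le q<p'$. There are an OCP in $\mathbb R^2$ and a bounded, compactly supported probability density $\rho$ with the following properties. The set $U$ is finite, $l_0=0$, and $L_0$ is smooth and bounded. Each field $f(\cdot,u)$ is autonomous, continuous, compactly supported, divergence-free and in $W^{1,p}$, so (H1)–(H3) hold. Moreover:*

(a) *$J^*(0,x)=1$ for a.e. $x$ with $\rho(x)>0$.*

(b) *Some pair $(\mu,\nu)$ satisfying (3.1) with $\nu^0=\rho\,dx$ has cost $0$, although $\nu$ has a bounded density and the marginal of $\mu$ on $\Sigma$ has a density in $L^\infty(0,T;L^q)$.*

(c) *For every bounding pair in $L^{q'}_{\rm loc}$, including $(0,0)$, we have $\inf(P)=0$ for a.e. $x$ with $\rho(x)>0$.*

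*Proof.* Since $1/p+1/q>1$, we can choose $\gamma,\kappa\in(0,1)$ with

$$(7.1)\qquad 1-\frac1q<\frac{\gamma}{2-\kappa}<\frac1p .$$

Let $Z\subset[0,1]$ be the symmetric self-similar Cantor set of dimension $\kappa$, and let $\pi$ be its natural probability measure. For all $y$ and $0<r\le10$,

$$(7.2)\qquad \pi([y-r,y+r])\le Cr^{\kappa},\qquad |\{\operatorname{dist}(\cdot,Z)\le r\}|\le Cr^{1-\kappa}.$$

Put $\Omega:=\{x\in\mathbb R^2:0<|x_1|\le1,\ \operatorname{dist}(x_2,Z)\le|x_1|\}$.

*The dynamics.* Consider those squares
$$\Gamma=(\pm[\ell,2\ell])\times[i\ell,(i+1)\ell],\qquad \ell=2^{-k},\ k\ge1,\ i\in\mathbb Z,$$
that meet $\Omega$. Write $x_\Gamma$ for the center of $\Gamma$, $\ell_\Gamma$ for its side, and $\Gamma^*$ for the concentric square of side $3\ell_\Gamma/2$. Color each $\Gamma$ by the parities of $k$ and $i$. The squares $\Gamma^*$ of one color are disjoint. On $\Gamma^*$ we have $3\ell_\Gamma/4\le|x_1|\le9\ell_\Gamma/4$ and $\operatorname{dist}(x_2,Z)\le5|x_1|$.

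For $v\in\{-1,1\}^2$, let $F_v$ be a smooth divergence-free field that equals $v$ on $[-1/2,1/2]^2$ and is supported in $(-3/4,3/4)^2$. Such a field is obtained by cutting off a linear stream function. The control values are the sixteen pairs $u=(j,v)$, where $j$ is a color, and
$$f(x,(j,v)):=\frac1\gamma\sum_{\Gamma\text{ of color }j}(2\ell_\Gamma)^{1-\gamma}F_v\Big(\frac{x-x_\Gamma}{\ell_\Gamma}\Big).$$
The terms have disjoint supports, and the series converges uniformly. It also converges in $W^{1,p}$: by (7.2) and (7.1), the sum of the $p$th powers of the $L^p$ norms of the gradients is at most
$$C\int_0^2r^{-\gamma p}\,r^{1-\kappa}\,dr<\infty .$$

Take $T=3/2$ and $l_0=0$. Let $L_0$ be smooth with values in $[0,1]$, equal to $1$ for $x_1\le0$ and to $0$ for $x_1\ge2^{-1/\gamma}$.

The fields are smooth off the wall $\{x_1=0\}$. Under a constant control, a point off the wall either stays at rest or remains in one square $\Gamma^*$. Therefore $V(0,x)=1$ for a.e. $x$ with $x_1<0$. By Theorem 5.1 the same is true of $J^*(0,x)$.

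*The crossing measure.* Let $a$, $z$ and $\theta$ be independent random variables, with $a$ uniform on $[-1,-1/2]$, $z$ of law $\pi$, and $\theta$ uniform on $[-1,1]$. Define the random $C^1$ path
$$x_1(s):=\operatorname{sgn}(a+s)\,|a+s|^{1/\gamma},\qquad x_2(s):=z+\theta x_1(s),\qquad 0\le s\le T.$$
It lies in $\Omega$ except at one instant, and its velocity is $\gamma^{-1}|x_1|^{1-\gamma}(1,\theta)$.

When the path is in a square $\Gamma$ of color $j$, its velocity has the form $\gamma^{-1}(2\ell_\Gamma)^{1-\gamma}y$ with $y\in[-1,1]^2$. This is the convex combination of the four vectors $f(x(s),(j,v))$ with weights $(1+v_1y_1)(1+v_2y_2)/4$. Fix an enumeration of the squares and use the first one that contains $x(s)$. This defines probability measures $\varkappa_s$ on $U$ that are Borel in $(s,a,z,\theta)$. The pair

$$(7.3)\qquad \Big(\int_0^T\delta_{(s,x(s))}\otimes\varkappa_s\,ds,\ \ \delta_{x(T)}\Big)$$

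satisfies (3.1) with $\nu^0=\delta_{x(0)}$. It has cost $0$, since $x_1(T)\ge2^{-1/\gamma}$. Let $(\mu,\nu)$ be its expectation.

The density of $x_1(s)$ is at most $2\gamma|x_1|^{\gamma-1}$. By (7.2), the conditional density of $x_2(s)$ given $x_1(s)$ is at most $C|x_1|^{\kappa-1}$. So $x(s)$ has a density $m(s,\cdot)\le C|x_1|^{\gamma+\kappa-2}1_\Omega$. By (7.2) and the first inequality in (7.1),
$$\sup_s\int m(s,x)^q\,dx\le C\int_0^1r^{-q(2-\kappa-\gamma)}\,r^{1-\kappa}\,dr<\infty .$$
At $s=0$ and $s=T$ we have $|x_1|\ge2^{-1/\gamma}$, so these two densities are bounded. Take $\rho:=m(0,\cdot)$, which is supported in $\{x_1<0\}$. This proves (a) and (b).

Finally, if $G,H\in L^{q'}_{\rm loc}$, then $\mathcal G(\mu,\nu)<\infty$ by Hölder's inequality. Hence (7.3) is almost surely feasible for $(P)$ with initial state $x(0)$. Conditioning on $x(0)$ gives (c). ∎

**Remark 7.2.** At $p=1$, the space $BV$ cannot be replaced by a fractional Sobolev space. Repeat the construction with $\gamma=\kappa=1$, $Z=[0,1]$ and $\pi$ the Lebesgue measure. The fields are bounded, compactly supported and divergence-free, and $|Df|\le C/|x_1|$ off the wall. Hence
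$$\|f(\cdot+h,u)-f(\cdot,u)\|_{L^1}\le C|h|\log(1/|h|)$$
for small $h$, and $f(\cdot,u)\in W^{\alpha,1}$ for all $\alpha<1$. Every piecewise constant control still has a unique trajectory from every point off the wall, and $V(0,\cdot)=1$ on $\{x_1<0\}$. Yet the crossing measure has bounded density and cost $0$. So exactness of the linear program does not follow from well-posedness of the flows of the separate fields.
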